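# Realizing and Counting the Multiple Solutions of the Double-Well Matrix Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the two-cut phase of the symmetric quartic hermitian matrix model, the large $N$ recurrence relations have a family of period-two solutions labelled by an arbitrary function. I determine which of them, and how many, are produced by *tapping*, that is, by adding to the potential a function of absolute value at most $\epsilon$. The tap may depend on $N$, and its derivatives are unrestricted.

If $\epsilon\to0$, every limit in the mean of the recurrence coefficients belongs to the family, and the whole family is reached if and only if $\epsilon N\to\infty$. When the first $N$ coefficients are compared in the mean at a fixed small resolution, the logarithm of the number of distinguishable sequences is of order
$$\min\{(\epsilon N)^2,\ \epsilon^{2/3}N\},\qquad \mathrm{const}/N\le\epsilon\le1 .$$
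The number is therefore exponential in $N$ at every fixed strength, with a rate of order $\epsilon^{2/3}$, and subexponential for every vanishing strength.

## 1 Introduction

Matrix models with a gap in the spectrum have been proposed as solvable analogues of structural glasses, ref. [1]. The proposal rests on a degeneracy. For the symmetric double well, the large $N$ recurrence relations have solutions labelled by an arbitrary function $\theta(x)$, all with the same eigenvalue density, refs. [1,2].

At finite $N$, however, the potential determines the recurrence coefficients uniquely. Brower, Deo, Jain and Tan [2] therefore asked whether the symmetry breaking solutions are the true coefficients of some perturbed potential. Deo [1] suggested that the number of solutions is exponential in $N$. In ref. [3] this was supported by a heuristic count of moments in a vanishing external matrix source, a procedure called tapping there.

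Here I tap the potential itself, so that orthogonal polynomials remain available. I work with the quartic model strictly inside its two-cut phase. Every large $N$ solution turns out to be realized, and I find the exact threshold for this (Theorem 4). I then prove matching upper and lower bounds for the number of solutions (Theorem 3). With taps of strength $\epsilon\in[\mathrm{const}/N,1]$ and a fixed small resolution, its logarithm is of order
$$\Sigma=\min\{(\epsilon N)^2,\ \epsilon^{2/3}N\}.\tag{1}$$
The two regimes meet at $\epsilon=N^{-3/4}$.

The untapped coefficients were found by Bleher and Its [4]. For a fixed smooth perturbation of relative size $1/N$, multi-cut asymptotics are known in terms of theta functions, refs. [5,6]. Szegő asymptotics for rough varying weights on one interval are developed in ref. [7]. For a fixed measure on several intervals, the approach of the coefficients to the isospectral torus is treated in refs. [8,9]. These results do not cover the rough factors, as large as $e^{\epsilon N}$, that enter eq. (1). I know of no earlier proof of either bound.

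## 2 Notations and Conventions

Let $V(\lambda)=\frac\mu2\lambda^2+\frac g4\lambda^4$ with $\mu<-2\sqrt g$. After rescaling to $g=1$ and adding a constant,
$$V=y^2/4,\qquad y=\lambda^2+\mu,\qquad \bar x=\mu^2/4>1 .$$
A *tap* is a bounded measurable real function $U$, and its strength is $\|U\|=\sup|U|$. It changes the free energy divided by $N^2$ by at most $\|U\|$.

The monic orthogonal polynomials of $w=e^{-N(V+U)}$ satisfy
$$\lambda P_n=P_{n+1}+S_nP_n+R_nP_{n-1},\qquad h_n=\int P_n^2w,\qquad R_n=h_n/h_{n-1},\qquad R_0=0.$$
Put $a_n=\sqrt{R_n}$, $p_n=P_n/\sqrt{h_n}$ and $K_n(\lambda)=\sum_{j\le n}|p_j(\lambda)|^2$. Let $J$ be the Jacobi matrix and $J_n$ its upper left $n\times n$ block. A superscript $0$ refers to $U=0$. I group the coefficients as
$$\mathbf z_k=(R_{2k},R_{2k+1},S_{2k},S_{2k+1}),\qquad x_k=2k/N .$$

The multiple solutions of refs. [1,2] choose, for each $x$, a point $(A,B,C,D)$ of the curve
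$$\mathcal O_x:\qquad C+D=0,\qquad A+B+C^2=-\mu,\qquad AB=x,\qquad A,B>0.\tag{2}$$
For $0<x<\bar x$ this is the circle $(\sqrt B-\sqrt A)^2+C^2=|\mu|-2\sqrt x$, and the three equations have independent gradients on it. I parametrize it as $\mathbf z(x,\theta)$ by the flow
$$\partial_\theta A=2AC,\qquad \partial_\theta B=-2BC,\qquad\partial_\theta C=B-A,\tag{3}$$
which has no fixed point on $\mathcal O_x$. The origin $\theta=0$ is the symmetric solution, with $C=0$ and $A<B$.

The two-sided period-two Jacobi matrix built from any point of $\mathcal O_x$ satisfies
$$J^2+\mu=\sqrt x\,(\mathsf S^2+\mathsf S^{-2}),\tag{4}$$
where $\mathsf S$ is the shift. This is a case of the "magic formula" of Damanik, Killip and Simon [10].

The only asymptotic result I assume is Theorem 1.1 of ref. [4]: uniformly for $x_k$ in compact subsets of $(0,\bar x)$,
$$\mathbf z^0_k=\mathbf z(x_k,0)+O(1/N).\tag{5}$$

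Fix $x_0\in(0,1)$, $x_1=(1+\bar x)/2$ and $r=4\sqrt{|\mu|}$. Throughout, $N$ is large and, unless stated otherwise, $n/N$ lies in a small fixed neighbourhood of $[x_0/4,x_1]$. Constants implied by $O$, $\lesssim$ and $\asymp$ may depend on $\mu$ and $x_0$.

## 3 Orthogonal Polynomial Approach

### 3.1 Bounds on the polynomials

Let $E_x=\{\lambda:|y|\le2\sqrt x\}$ be the two cuts. Put $\phi_x=0$ on $E_x$, and on the rest of the real line put
$$\phi_x(\lambda)=\frac12\int_{2\sqrt x}^{|y|}\sqrt{t^2-4x}\,dt,\qquad\text{so that}\qquad\partial_x\phi_x=-\operatorname{arcosh}\frac{|y|}{2\sqrt x}.\tag{6}$$
The first lemma is standard weighted potential theory, ref. [12].

**Lemma 1.** *Let $n$ be even and $x=n/N$. Let $f$ be a polynomial of degree at most $2n$, and put $\|f\|_1=\int|f|w^0$. On the real line,*
$$|f|w^0\lesssim N\|f\|_1e^{-N\phi_x},\qquad K^0_nw^0=N^{O(1)}e^{-N\phi_x}.$$
*On $[-r,r]$ also $|(fw^0)'|\lesssim N^2\|f\|_1$.*

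*Proof.* Let $\Phi(\lambda)$ be the average of $\ln|y-t|$ over the semicircle law on $|t|\le2\sqrt x$. It is locally Lipschitz in $\mathbb C$. Differentiation shows that $x\Phi-V+\phi_x$ equals a constant $l$ on $\mathbb R$.

Let $m=\max_{E_x}|f|w^0$. The maximum principle for $\ln|f|-n\Phi$ outside $E_x$ gives $|f|\le me^{n\Phi-Nl}$ in $\mathbb C$. Hence $|f|w^0\le me^{-N\phi_x}$ on $\mathbb R$, and $|fw^0|\lesssim m$ within distance $1/N$ of $[-r,r]$. Cauchy's estimate gives $|(fw^0)'|\lesssim Nm$ on $[-r,r]$, and therefore $m\lesssim N\|f\|_1$. Since
$$K_n(\lambda)=\max_{\deg p\le n}\ |p(\lambda)|^2\Big/\int|p|^2w,\tag{7}$$
all the upper bounds follow.

For the lower bound on $K_n^0$, take $p=\prod_{j=1}^{n/2}(y+i/N-t_j)$, where the $t_j$ are equally spaced quantiles of the semicircle law. For real $y$, the function $t\mapsto\ln|y+i/N-t|$ has total variation $O(\ln N)$ on $|t|\le2\sqrt x$. Thus $\ln|p|^2=n\Phi+O(\ln N)$, and $|p|^2w^0=N^{O(1)}e^{Nl-N\phi_x}$ on $\mathbb R$. Insert this in eq. (7). ∎

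For taps with $\|U\|\le\epsilon$, where $1/N\le\epsilon\le1$, write
$$\kappa=\epsilon N,\qquad\eta=\Big(\frac{\kappa+\ln N}N\Big)^{2/3},\qquad v_k=\big(a_{2k}p_{2k}(\lambda),\,p_{2k-1}(\lambda)\big)^T .$$

**Lemma 2.** *There is a constant $c_0$ such that the following hold.*

*(a) $|\ln(h_n/h_n^0)|\le\kappa$, and $|\ln(K_n/K_n^0)|\le\kappa$ in $\mathbb C$.*

*(b) For real $p$ of degree at most $n$, $\int|y|p^2w\le(2\sqrt{n/N}+c_0\eta)\int p^2w$. In particular, all $R_j,S_j$ with $0\le j\le x_1N$ are bounded in terms of $\mu$ alone.*

*(c) If $\lambda\in[-r,r]$, $\ell>0$ and $|y|\ge2\sqrt{x_k}+c_0\eta+\ell$, then $\ell K_{2k-1}\lesssim|v_k|^2\lesssim K_{2k-1}$.*

*Proof.* Part (a) follows from eq. (7) and from $h_n=\min\int P^2w$ over monic $P$ of degree $n$.

For (b), normalize $\int p^2w=1$ and take $n$ even. Then $p^2w\le N^{O(1)}e^{2\kappa-N\phi_x}$, and $\phi_x\gtrsim(|y|-2\sqrt x)^{3/2}$ outside $E_x$. For large $c_0$, the region $|y|\ge2\sqrt x+c_0\eta/2$ thus contributes at most $1/N$. Boundedness follows from $R_j+R_{j+1}+S_j^2=\int\lambda^2p_j^2w$.

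For (c), let $n=2k$ and $q=(p_0(\lambda),\dots,p_{n-1}(\lambda),0,\dots)$. The only nonzero entries of $(J-\lambda)q$ are $-a_np_n$ at $n-1$ and $a_np_{n-1}$ at $n$. Hence $\langle q,(J^2-\lambda^2)q\rangle=O(|v_k|^2)$. By (b) its absolute value is at least $\ell K_{n-1}$. The other inequality follows from the recurrence. ∎

### 3.2 Transfer matrices

In this subsection $\lambda\in[-r,r]$. Two steps of the recurrence give $v_{k+1}=T(\mathbf z_k)v_k$, where
$$T(A,B,C,D)=\frac1{\sqrt{AB}}\begin{pmatrix}(\lambda-C)(\lambda-D)-B&-A(\lambda-D)\\ \lambda-C&-A\end{pmatrix}\in SL_2(\mathbb R).$$
On $\mathcal O_x$ the trace is $y/\sqrt x$. Along the flow (3), multiplication gives $\partial_\theta T=[X,T]$, with
$$X=\begin{pmatrix}\frac12(\lambda+C)&-A\\1&-\frac12(\lambda+C)\end{pmatrix},\qquad \operatorname{tr}(XT)=\frac{\frac12(\lambda+C)y-A(\lambda-C)}{\sqrt x}.\tag{8}$$
Define $G(x,\theta)\in SL_2(\mathbb R)$ by $\partial_\theta G=XG$ and $G(x,0)=1$. Then
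$$G^{-1}\,T(\mathbf z(x,\theta))\,G=T(\mathbf z(x,0)).\tag{9}$$

Put $L_k^*=T(\mathbf z(x_k,0))$ and $d_k=|y|/\sqrt{x_k}-2$. When $d_k>0$, define $\gamma_k>0$ by $2\cosh\gamma_k=2+d_k$. Unless $d_k\le-1$ throughout, $d_k$ decreases in steps of size $\asymp1/N$.

For any recursion $\tilde v_{k+1}=L_k\tilde v_k$ with $L_k\in SL_2(\mathbb R)$, I write
$$\tilde v_k=u_k(1,\xi_k)^T,\qquad\Lambda_k=u_{k+1}/u_k,\qquad\beta_k=(L_k)_{12}.$$
The first rows of $L_k$ and $L_k^{-1}$ give $\Lambda_k=(L_k)_{11}+\beta_k\xi_k$ and $\Lambda_k^{-1}=(L_k)_{22}-\beta_k\xi_{k+1}$. Hence
$$\operatorname{tr}L_k=\Lambda_k+\Lambda_k^{-1}+\beta_k(\xi_{k+1}-\xi_k).\tag{10}$$

**Lemma 3.** *Let $|y|\ge2\sqrt{x_0}$ and $k_*=\lceil x_0N/4\rceil$. Suppose that for $k_*\le k\le x_1N/2$,*
$$L_k-L_k^*=O(\tau),\qquad L_{k+1}-L_k=O(\zeta),$$
*with $\tau$ small and $\zeta\ge1/N$. Suppose also that $L_{k_*}=L^*_{k_*}+O(1/N)$ and $\tilde v_{k_*}=v^0_{k_*}$. There is a constant $c_1$ such that, as long as $d_k\ge c_1(\tau+\zeta^{2/3})$,*
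$$\ln\frac{|\tilde v_k|}{|\tilde v_{k_*}|}=\sum_{j=k_*}^{k-1}\operatorname{arcosh}\frac{|\operatorname{tr}L_j|}2+O\big(N\zeta(1+|\ln d_k|)\big).$$

*Proof.* In this range $L_k$ has an eigenvalue $\Lambda_k^+$ with $\ln|\Lambda_k^+|\asymp\sqrt{d_k}$. Its eigenvector is $(1,\xi_k^+)^T$, where $\xi_k^+=(L_k)_{21}/(\Lambda_k^+-(L_k)_{22})$. The denominator stays away from zero because $|(L_k^*)_{22}|=\sqrt{A/B}<1$. So $\xi_k^+$ is bounded, and $\xi^+_{k+1}-\xi_k^+=O(\zeta/\sqrt{d_k})$.

First consider the starting point $n=2k_*$. If $\lambda_0$ is a zero of the even polynomial $P_n^0$, then $p=P_n^0/(\lambda^2-\lambda_0^2)$ satisfies $\int(\lambda^2-\lambda_0^2)p^2w^0=0$. Lemma 2(b) gives $|\lambda_0^2+\mu|\le\sqrt{2x_0}+o(1)$, so $(\lambda-J_n^0)^{-1}$ is bounded. Its last diagonal entry is $P^0_{n-1}/P^0_n=\xi_{k_*}$.

Freeze the coefficients at $\mathbf z(x_{k_*},0)$. Let $\psi$ be the solution of the frozen recurrence that decays geometrically to the left, normalized by $\sqrt A\,\psi_n=1$. By eq. (5) and boundedness, the true and frozen coefficients at site $n-j$ differ by $O((1+j)/N)$. Thus $\lambda-J_n^0$ maps $(\psi_0,\dots,\psi_{n-1})$ to the last unit vector, up to $O(1/N)$ in norm. It follows that $\xi_{k_*}=\xi^+_{k_*}+O(1/N)$.

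Now use the identities
$$\Lambda_k=\Lambda_k^++\beta_k(\xi_k-\xi_k^+),\qquad\xi_{k+1}-\xi_k^+=\frac{\xi_k-\xi_k^+}{\Lambda_k\Lambda_k^+}.$$
Choose a large constant $c'$, and then $c_1$ large in terms of $c'$. If $|\xi_k-\xi_k^+|\le c'\zeta/d_k$, then $|\Lambda_k|\ge1$ and
$$|\xi_{k+1}-\xi_{k+1}^+|\le\frac{c'\zeta}{|\Lambda_k^+|d_k}+O\Big(\frac\zeta{\sqrt{d_k}}\Big)\le\frac{c'\zeta}{d_{k+1}} .$$
By induction $\ln|\Lambda_k|=\ln|\Lambda_k^+|+O(\zeta/d_k)$ throughout. Summation proves the lemma. ∎

### 3.3 The effective potential

The violation of eq. (2) is measured by
$$\omega_n=|S_n+S_{n+1}|+|R_n+R_{n+1}+S_n^2+\mu|+|R_nR_{n+1}-n/N| .$$
Put $e_k=\omega_{2k}+\omega_{2k+1}+\omega_{2k+2}+1/N$. Subtracting consecutive constraints, and using the independence of the gradients in eq. (2), gives
$$|\mathbf z_{k+1}-\mathbf z_k|+\operatorname{dist}(\mathbf z_k,\mathcal O_{x_k})+\operatorname{dist}(\mathbf z_{k+1},\mathcal O_{x_{k+1}})\lesssim e_k.\tag{11}$$
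The next proof writes the effective potential of refs. [1,2] as a sum of nonnegative terms, in the manner of the sum rules of refs. [9,10].

**Lemma 4.** *Under the hypotheses of Lemma 2, $\sum_{x_0/2\le x_k\le x_1}e_k^2\lesssim\kappa$.*

*Proof.* On a large fixed circle in the $\lambda$ plane the recurrence gives $|p_{j+1}|\ge2|p_j|$, so $K_n\asymp|p_n|^2$. By Lemma 2(a), $\ln|P_n/P_n^0|=O(\kappa)$ there. Taking Fourier coefficients in
$$\ln|P_n|=n\ln|\lambda|-\operatorname{Re}\sum_{j\ge1}\frac{\operatorname{tr}J_n^j}{j\lambda^j}$$
gives $\operatorname{tr}V(J_n)=\operatorname{tr}V(J_n^0)+O(\kappa)$. Also $\operatorname{tr}V(J_n)=\sum_{j<n}V(J)_{jj}+O(1)$.

With $x=n/N$, define
$$\mathcal E_n=(R_n+R_{n+1}+S_n^2+\mu)^2+2R_{n+1}(S_n+S_{n+1})^2+2\Big(R_nR_{n+1}-x-x\ln\frac{R_nR_{n+1}}x\Big).$$
The coefficients are bounded, so $\mathcal E_n\gtrsim\omega_n^2$. (If $R_{n+1}$ is small, the last term alone is bounded below.)

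Now $4V(J)_{nn}$ is the squared norm of row $n$ of $J^2+\mu$. Up to $O(1)$ and terms independent of $U$, the sum of $\mathcal E_n$ over our range therefore equals
$$4\sum V(J)_{nn}-2\sum\frac nN\ln\frac{h_{n+1}}{h_{n-1}} .$$
Both sums differ from their untapped values by $O(\kappa)$, the second by Lemma 2(a) and summation by parts. Finally, $\mathcal E_n^0=O(N^{-2})$ by eq. (5). ∎

## 4 Realizing The Multiple Solutions

**Theorem 1.** *Fix $\Theta$. There is $c>0$ with the following property. Let $1\le Q\le cN$, and let $\theta\in C^2[0,\infty)$ vanish on $[0,x_0]$ and satisfy $|\theta^{(j)}|\le\Theta Q^j$ for $j=0,1,2$. Then some tap with*
$$N\|U\|\lesssim Q^{1/2}+Q^{3/2}N^{-1/2}$$
*has $\mathbf z_k=\mathbf z(x_k,\theta(x_k))+o(1)$ as $N\to\infty$, uniformly in $Q$, $\theta$ and $x_0\le x_k\le1$.*

In this section constants may also depend on $\Theta$. Small and large $Q$ need different constructions.

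### 4.1 Slowly varying solutions: explicit taps

**Lemma 5.** *Let $f$ be a real even polynomial, $F(\lambda)=\lambda f(y)$ and $\Omega=N^{1/100}$. Suppose that $\deg F\le\Omega$, and that $e^{|F|}\le\Omega$ on $[-r,r]$. Then the tap $U=-N^{-1}F\,\mathbf 1_{[-r,r]}$ gives, for $x_0\le x_k\le1$,*
$$\mathbf z_k=\mathbf z(x_k,\hat f(x_k))+O(N^{-1/2}),\qquad\hat f(x)=\frac2\pi\int_0^{\pi/2}f(2\sqrt x\sin\varphi)\,d\varphi .$$

For example, $f=\sum_j\theta_j\binom{2j}{j}^{-1}y^{2j}$ produces $\theta(x)=\sum_j\theta_jx^j$. For fixed $f$, the lemma is a form of the phase shift known from refs. [6,8]. I need it uniformly in $f$, and obtain it from the Toda flow [13].

*Proof.* Let $\nu_x$ be the spectral measure of the half-line period-two matrix with coefficients $\mathbf z(x,0)$. Differentiating the orthogonality relations for $e^{tF}\nu_x$ gives
$$\partial_t\ln R_n=F(J)_{nn}-F(J)_{n-1,n-1},\qquad\partial_tS_n=a_{n+1}F(J)_{n+1,n}-a_nF(J)_{n,n-1}.$$
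This is a polynomial system of finite range in $(a_n,S_n)$. By Gronwall's inequality, its bounded solutions on $\mathbb Z$ are determined by their initial data.

For a two-sided matrix on $\mathcal O_x$, eq. (4) shows that $f(J^2+\mu)$ is $\hat f(x)$ plus shifts by nonzero multiples of four. The tridiagonal part of $F(J)$ is then $\hat f(x)J$. Comparison with eq. (3) shows that $\mathbf z(x,t\hat f(x))$ solves the system. By Arzelà–Ascoli and uniqueness, the quadruples of $e^F\nu_x$ tend to $\mathbf z(x,\hat f(x))$ as $k\to\infty$.

It remains to compare $\nu_x$ with $w^0$. For either measure, let $H$ be the inverse of the Gram matrix of $p_0,\dots,p_n$ in the tapped measure. Then $\Omega^{-1}\le H\le\Omega$, and the tapped monic polynomial is $\sqrt{h_n}\sum_jp_jH_{jn}/H_{nn}$. Marking tapped quantities by a tilde,
$$\tilde h_n=h_n/H_{nn},\qquad\sum_{j<n}(\tilde S_j-S_j)=-a_nH_{n-1,n}/H_{nn}.\tag{12}$$

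Let $\mathcal T=\sum_{j\le\Omega}F^j/j!$, and let $\Pi$ project on the sites $0,\dots,n$. Up to an error smaller than any power of $N$,
$$H=\Omega^{-1}\sum_{j\le\Omega^3}\big(1-\Omega^{-1}\Pi\,\mathcal T(J)\,\Pi\big)^j .$$
For $w^0$, the region $|\lambda|>r$ is negligible here by Lemma 1. The entries needed in eq. (12) involve only the $O(\Omega^5)$ sites nearest $n$. So $J$ may be replaced by its restriction to those sites, which has norm at most $r$.

On hermitian contractions, the Chebyshev polynomial of degree $j$ is Lipschitz in operator norm with constant $j^2$, as its recurrence shows. The polynomial $\mathcal T$ has degree at most $\Omega^2$ and is $O(\Omega)$ on $[-r,r]$. Its Chebyshev expansion thus gives a Lipschitz constant $O(\Omega^7)$, and the displayed sum has Lipschitz constant $O(\Omega^{11})$.

By eq. (5), the window of $J^0$ around site $2k$ differs by $O(\Omega^5/N)$ from the window of $\nu_{x_k}$ around any distant even site. By eq. (12), the tapped coefficients differ by $O(\Omega^{19}/N)$. ∎

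*Proof of Theorem 1 for $Q\le c'\ln^2N$, with $c'$ small.* Put $\vartheta(u)=\theta(u^2/4)$. Schlömilch's form of Abel inversion [14] solves $\hat f=\theta$ by
$$f(u)=u\int_0^{\pi/2}\vartheta'(u\sin\varphi)\,d\varphi .$$
Let $|u|\le r^2$. The range $\varphi\ge\pi/2-Q^{-1/2}$ contributes $O(Q^{1/2})$. On the remaining range,
$$u\,\vartheta'(u\sin\varphi)=(\cos\varphi)^{-1}\partial_\varphi\vartheta(u\sin\varphi),$$
and integration by parts again gives $O(Q^{1/2})$.

Moreover $f$ is even and $f'=O(Q^2)$. By Jackson's theorem, $f$ is within $o(1)$ of an even polynomial of degree at most $N^{1/200}$. For small $c'$, Lemma 5 applies to this polynomial. ∎

### 4.2 Rapidly varying solutions: a moment problem

*Proof of Theorem 1 for $Q>c'\ln^2N$.* Here the prescribed coefficients will be obtained exactly. In this subsection put
$$\kappa=Q^{1/2}+Q^{3/2}N^{-1/2},\qquad\tau=Q/N,\qquad\zeta=\tau^2+1/N,\qquad\rho=c_2(\kappa/N)^{2/3}.$$
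Take $c_2$ large, so that $\rho$ is a large multiple of $\tau+\zeta^{2/3}$. Then take $c$ small, so that $\rho$ is small. We have
$$\ln N+N\zeta\ln(1/\rho)+N\tau^2\rho^{-1/2}+N\rho^{3/2}\lesssim\kappa.\tag{13}$$

Let $\theta_k=\theta(x_k)$. Prescribe $\mathbf z_k=\mathbf z_k^0$ for $x_k<x_0$, and $\mathbf z_k=\mathbf z(x_k,\theta_k)$ for $x_0\le x_k\le x_1$. Let $p_n$, $v_k$ and $K_n$ be generated by these coefficients from $p_0=p_0^0$.

**Step 1: $|v_k|=e^{O(\kappa)}|v_k^0|$ for $\lambda\in[-r,r]$.** Put $G_k=G(x_k,\theta_k)$ and $\tilde v_k=G_k^{-1}v_k$. Let $X_k$ be $X$ at $\mathbf z(x_k,\theta_k)$. By eqs. (5) and (9),
$$L_k=G_{k+1}^{-1}T(\mathbf z_k)G_k=\big[1-(\theta_{k+1}-\theta_k)G_k^{-1}X_kG_k\big]L_k^*+O(\zeta).$$
Hence $L_k-L_k^*=O(\tau)$ and $L_{k+1}-L_k=O(\zeta)$. The first order change of the trace is a total difference:
$$\operatorname{tr}L_k=\frac y{\sqrt{x_k}}+Y_{k+1}-Y_k+O(\zeta),\qquad Y_k=-\int_0^{\theta_k}\operatorname{tr}(XT)(x_k,\theta)\,d\theta .$$
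Here $Y_k=O(1)$ and $Y_{k+1}-Y_k=O(\tau)$.

The vectors $v_k$ and $v_k^0$ agree until $x_k$ reaches $x_0$. After that, $k$ passes in turn through three zones, some of which may be empty.

(i) *The zone $d_k\ge\rho$.* Apply Lemma 3 to both sequences and expand the arcosh. The second order terms sum to $O(\sum\tau^2d_j^{-3/2})$. By eq. (13),
$$\ln\frac{|v_k|}{|v_k^0|}=\pm\sum_{j=k_*}^{k-1}\frac{Y_{j+1}-Y_j}{2\sinh\gamma_j}+O(\kappa).$$
The terms with $d_j\le1/Q$ total $O(\tau NQ^{-1/2})=O(Q^{1/2})$. The other terms total $O(Q^{1/2})$ by summation by parts, since their weights are monotone and $O(Q^{1/2})$.

(ii) *The zone $|d_k|<\rho$.* It has $O(N\rho)$ steps. All its matrices lie within $O(\rho)$ of $T(\mathbf z(y^2/4,0))$, which has trace $\pm2$. Make that matrix upper triangular by a rotation, and conjugate by $\operatorname{diag}(\rho^{1/4},\rho^{-1/4})$. Each $L_k$ then has norm $1+O(\sqrt\rho)$. Every product of consecutive $L_k$ in this zone thus has norm at most $\rho^{-1/2}e^{O(N\rho^{3/2})}=e^{O(\kappa)}$.

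(iii) *The zone $d_k\le-\rho$.* Use the Turán form $\mathcal D_k(v)=|\det(v,L_kv)|$, which is invariant under $L_k$. It is a definite quadratic form with bounded coefficients and determinant $1-(\operatorname{tr}L_k)^2/4\gtrsim|d_k|$. Hence
$$|d_k||v|^2\lesssim\mathcal D_k(v)\lesssim|v|^2,\qquad\mathcal D_{k+1}\le\big(1+O(\zeta/|d_k|)\big)\mathcal D_k .$$
By eq. (13), products in this zone also have norm $e^{O(\kappa)}$.

A matrix in $SL_2$ has the same norm as its inverse, and (ii) and (iii) also hold for the untapped sequence. This completes Step 1.

**Step 2: comparison of norms.** Let $n_2$ be the largest even integer at most $x_1N$. Step 1 gives $K_{n_2}=e^{O(\kappa)}K_{n_2}^0$ on $[-r,r]$.

Let $\nu$ be the spectral measure of the prescribed matrix $J_{n_2+1}$, with total mass $h_0^0$. It is supported in $[-r,r]$, because $R_n\le2|\mu|$ and $S_n^2\le|\mu|$. For $\deg p\le n_2$, eq. (7) gives
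$$\int p^2d\nu\le\int p^2w^0\cdot\int K_{n_2}^0\,d\nu\le(n_2+1)e^{O(\kappa)}\int p^2w^0 .$$
The reverse inequality follows in the same way, since $\int p^2w^0\le2\int_{-r}^rp^2w^0$ by Lemma 1. So for some $\kappa'\asymp\kappa$,
$$e^{-\kappa'}\int p^2w^0\le\int p^2d\nu\le e^{\kappa'}\int p^2w^0,\qquad\deg p\le n_2.\tag{14}$$

**Step 3: construction of the weight.** This is a moment problem of Markov's type, which I treat by duality as in ref. [15]. By eq. (14), the functional $\nu-\frac12e^{-\kappa'}w^0$ is positive on squares of nonzero polynomials of degree at most $n_2$. It therefore has a Gauss quadrature with $n_2+1$ real nodes $\lambda_j$. Write its positive masses as $\alpha_jw^0(\lambda_j)$. These masses are values of its Christoffel function, so they are at most $e^{\kappa'}/K_{n_2}^0(\lambda_j)$. By Lemma 1,
$$0<\alpha_j\le e^{O(\kappa)}\exp\big(N\phi_{n_2/N}(\lambda_j)\big).$$

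Let $n_1$ be the least even integer at least $N+2$, and test against polynomials $f$ of degree at most $2n_1$.

- Discard the nodes outside $E_{n_2/N}$. There $\phi_{n_1/N}-\phi_{n_2/N}\ge c_3>0$ by eq. (6). By Lemma 1, the error is at most $e^{O(\kappa)-c_3N}\|f\|_1$.
- Replace each remaining node by the density $\alpha_j\ell^{-1}w^0\mathbf 1_{[\lambda_j,\lambda_j+\ell]}$. By the derivative bound of Lemma 1, the error is at most $e^{O(\kappa)}\ell\|f\|_1$.

Take $\ell=e^{-c_4\kappa}$ with $c_4$ large, and decrease $c$ if necessary. The total error is then a linear functional bounded by $\frac14e^{-\kappa'}\|f\|_1$. By the Hahn–Banach theorem it equals $\int fuw^0$ for some function with $|u|\le\frac14e^{-\kappa'}$. Summing over the retained nodes, set
$$w=w^0\Big(\tfrac12e^{-\kappa'}+u+\sum_j\alpha_j\ell^{-1}\mathbf 1_{[\lambda_j,\lambda_j+\ell]}\Big).$$
Then $|\ln(w/w^0)|\lesssim\kappa$, and $w$ has the same moments as $\nu$ through degree $2n_1$. It therefore has the prescribed coefficients for $n\le N+1$. The required tap is $U=-N^{-1}\ln(w/w^0)$. ∎

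## 5 A Bound On How Fast A Solution Can Turn

I now show that no tap produces more changes of the coefficients than those above, up to a constant factor. The reason is that a fast rotation along $\mathcal O_x$, in either direction, lowers $\ln(h_nh_{n-1})$ relative to its untapped value. Lemma 2(a) limits the total loss. A related use of the absence of bound states to control partial sums of a potential is due to Damanik and Killip [11].

**Theorem 2.** *Fix $\delta'>0$. Let $1/N\le\epsilon\le1$ and $\|U\|\le\epsilon$, and define $\Sigma$ by eq. (1). The indices with $x_0\le x_k\le1$ split into $O_{\delta'}(\Sigma)$ intervals, on each of which $\mathbf z_k$ stays within $\delta'$ of its initial value.*

*Proof.* Let $\kappa$ and $\eta$ be as in Lemma 2, and note that $\kappa\le\Sigma$. We may take $\delta'$ so small that $(x,\theta)$ are uniformly bi-Lipschitz coordinates on the surface $\bigcup_x\mathcal O_x$ in each ball of radius $2\delta'$ used below.

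Let $m$ be a large integer, to be fixed at the end, and put $b=N/(m\Sigma)$. In this proof $o(1)$ denotes a quantity that tends to zero as $m\to\infty$, uniformly in everything else, provided $N$ is large in terms of $m$. If $b<1$ or $\eta>1/m$, then $N=O_m(\Sigma)$ and single indices give the required splitting. So assume $b\ge1$ and $\eta\le1/m$.

**Step 1: the intervals.** Call $k$ *good* if $e_j\le1/m$ for all $|j-k|\le m$. By Lemma 4 there are $O(m^3\kappa)$ bad indices. Each of them forms an interval by itself.

Starting from a good $k'$, let $I=[k',k'')$, where $k''>k'$ is the first index at which one of the following occurs:

1. $k''$ is bad, or $x_{k''}>1$;
2. $k''-k'\ge b$;
3. $\sum_{k\in I}e_k^2\ge1/m$;
4. $|\mathbf z_{k''}-\mathbf z_{k'}|\ge\delta'$.

The first three rules end $O_m(\Sigma)$ intervals. It remains to count those ended by the fourth.

Every such $I$ has $|I|\le2b$ and $\sum_Ie_k^2\le2/m$. By eq. (11), there are bounded $\theta_k$, for $k'\le k\le k''$, such that $\mathbf z(x_k,\theta_k)$ is a nearest point of $\mathcal O_{x_k}$ to $\mathbf z_k$ and $\theta_{k+1}-\theta_k=O(e_k)$. Define $G_k$, $\tilde v_k=G_k^{-1}v_k$ and $L_k=G_{k+1}^{-1}T(\mathbf z_k)G_k$ as before. Then $L_k=L_k^*+O(e_k)$.

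I evaluate these at four points $\pm\lambda_+$ and $\pm\lambda_-$ just outside the cuts, given by
$$y=\sigma(2\sqrt{x_{k'}}+\ell),\qquad\sigma=\pm1,\qquad\ell=c_5(\eta+b/N)=o(1).$$
Here $0<\lambda_-<\lambda_+$. Take $c_5$ so large that $|y|\ge2\sqrt{x_k}+c_0\eta+\ell/2$ for all $k\le k''+m$. On $I$, the sequence $\gamma_k\asymp\sqrt\ell$ is decreasing. By Lemma 2(b),
$$\sigma\langle q,(\lambda^2-J^2)q\rangle\ge0\qquad\text{for $q$ supported on }[0,2k''+2m].\tag{15}$$

**Step 2: $|v_{k+1}-\sigma v_k|=o(1)|v_k|$ for $k\in I$.** Suppose this fails along a sequence $m\to\infty$. Move site $2k$ to the origin and pass to a subsequence. Since $k$ is good, the coefficients converge to those of a two-sided matrix on some $\mathcal O_x$. Also $y\to2\sigma\sqrt x$, and $p_{2k+j}(\lambda)/|v_k|$ tends to a limit $\psi_j$.

By eq. (4), $\psi_{j+2}+\psi_{j-2}=2\sigma\psi_j$. So the vector $\mathbf f_i=\sigma^i(\psi_{2i},\psi_{2i+1})$ is affine in $i$, say $\mathbf f_i=\mathbf f_0+i\,\mathbf f'$.

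Fix $i_0\in\mathbb Z$ and $t\in\mathbb N$. In eq. (15), take $q$ equal to the normalized solution on all pairs of sites $i\le i_0$. Continue it by $\sigma^i\mathbf f_{i_0}\,(1-(i-i_0)/t)_+$ for $i>i_0$. Only a fixed finite set of sites contributes to the form, so we may pass to the limit. By eq. (4), only the corner at $i_0$ survives, and we obtain
$$\sqrt x\ \mathbf f_{i_0}\cdot(\mathbf f'+\mathbf f_{i_0}/t)\ge0 .$$
Let $t\to\infty$ and then $i_0\to-\infty$. This forces $\mathbf f'=0$, so $\psi_{j+2}=\sigma\psi_j$, a contradiction.

It follows that $L_k^*\tilde v_k=\sigma\tilde v_k+o(1)|\tilde v_k|$ for $k'\le k\le k''$. Let $A$ be the first entry of $\mathbf z(x_{k'},0)$. The second row of this equation gives
$$\xi_k=\frac\lambda{A+\sigma\sqrt{x_{k'}}}+o(1),\qquad\text{and so}\qquad\Lambda_k=\sigma e^{s_k}\ \text{ with }\ s_k=o(1).\tag{16}$$

**Step 3: an inequality at each of the four edges.** I claim that
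$$\sigma\sum_{k\in I}\big(\operatorname{tr}L_k-y/\sqrt{x_k}\big)\ge-o(1).\tag{17}$$
We have $\beta_k=(L_k^*)_{12}+O(e_k)$, where $(L_k^*)_{12}$ has bounded variation and stays away from zero. By eq. (16) and summation by parts, $\sum_I(L_k^*)_{12}(\xi_{k+1}-\xi_k)=o(1)$.

Eq. (10) gives $|\xi_{k+1}-\xi_k|\lesssim e_k+|s_k-\gamma_k|$. Since $\sum_Ie_k^2=o(1)$, it follows that
$$\Big|\sum_I\beta_k(\xi_{k+1}-\xi_k)\Big|\le\frac12\sum_I(s_k-\gamma_k)^2+o(1).$$
Now sum eq. (10), using $2\cosh s-2\cosh\gamma\ge2(s-\gamma)\sinh\gamma+(s-\gamma)^2$. The left side of eq. (17) is at least
$$\sum_I\Big[2(s_k-\gamma_k)\sinh\gamma_k+\tfrac12(s_k-\gamma_k)^2\Big]-o(1).\tag{18}$$
Since $\Sigma=\epsilon^{2/3}N\min\{N\epsilon^{4/3},1\}$, there are two cases.

*Case $N\epsilon^{4/3}\ge m^{-1/2}$.* Then $b\le m^{-1/2}\epsilon^{-2/3}$, $b/N\le\epsilon^{2/3}$ and $\eta\le2\epsilon^{2/3}$. Each term in eq. (18) is at least $-2\sinh^2\gamma_k$. The sum is therefore at least $-O(b\ell)=-O(m^{-1/2})$.

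*Case $N\epsilon^{4/3}<m^{-1/2}$.* Then $\Sigma=\kappa^2$ and $\kappa\le N^{1/4}$, so
$$\kappa^2\ell\lesssim(N\epsilon^{4/3})^2+N^{1/2}\Big(\frac{\ln N}N\Big)^{2/3}+\frac1m\lesssim\frac1m .$$
Lemma 2(a) and (c) give $\ln|v_k|=\ln|v_k^0|+O(\kappa+|\ln\ell|)$. Lemma 3 applies to the untapped sequence with $\tau=\zeta=1/N$, because $d_k\gtrsim\eta\gg N^{-2/3}$. Together they give
$$\sum_{k'\le j<k}(s_j-\gamma_j)=O(\kappa+|\ln\ell|),\qquad k\le k''.$$
Drop the squares in eq. (18) and sum by parts. What remains is $O(\sqrt\ell\,(\kappa+|\ln\ell|))=o(1)$. This proves eq. (17).

**Step 4: combining the edges.** We have $G_kG_{k+1}^{-1}=1-(\theta_{k+1}-\theta_k)X_k+O(e_k^2+1/N)$. So the sum in eq. (17) equals $\mathcal P(\lambda)+o(1)$, where
$$\mathcal P(\lambda)=\sum_I\Big[\operatorname{tr}T(\mathbf z_k)-\frac y{\sqrt{x_k}}-(\theta_{k+1}-\theta_k)\operatorname{tr}(XT)(x_k,\theta_k)\Big].$$
By eq. (8), this is a cubic $\pi_3\lambda^3+\pi_2\lambda^2+\pi_1\lambda+\pi_0$. The four inequalities (17) read
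$$\pi_2\lambda_+^2+\pi_0\ge\lambda_+|\pi_3\lambda_+^2+\pi_1|-o(1),\qquad-\pi_2\lambda_-^2-\pi_0\ge\lambda_-|\pi_3\lambda_-^2+\pi_1|-o(1).$$
Adding them and dividing by $\lambda_+^2-\lambda_-^2$ gives
$$\pi_2\ge\lambda_-|\pi_3|-o(1).\tag{19}$$

From eq. (8), $\pi_3=-(\theta_{k''}-\theta_{k'})/(2\sqrt{x_{k'}})+o(1)$, and
$$\pi_2=\sum_I\Big[\frac1{\sqrt{R_{2k}R_{2k+1}}}-\frac1{\sqrt{x_k}}-\frac{C(x_k,\theta_k)(\theta_{k+1}-\theta_k)}{2\sqrt{x_k}}\Big].$$
By eq. (3), $2C\,(\theta_{k+1}-\theta_k)$ is the increment of $\ln A(x_k,\theta_k)$, up to $O(e_k^2+1/N)$. Summing by parts, we may replace $A(x_k,\theta_k)$ by $R_{2k}$ at a total cost $o(1)$. Thus $\pi_2=-\frac14\sum_Ig_k+o(1)$, where
$$g_k=\frac1{\sqrt{x_k}}\ln\frac{R_{2k}R_{2k+1}^2R_{2k+2}}{x_k^2}=\frac1{\sqrt{x_k}}\ln\frac{h_{2k+1}h_{2k+2}}{x_k^2\,h_{2k-1}h_{2k}} .$$
Eq. (19) now gives, with $c_6>0$ independent of $m$,
$$\sum_Ig_k\le-c_6|\mathbf z_{k''}-\mathbf z_{k'}|+o(1).\tag{20}$$

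Fix $m$ so that this $o(1)$ is below $c_6\delta'/2$. Each interval ended by the fourth rule contributes at most $-c_6\delta'/2$ to $\sum g_k$. Every other interval contributes at most $O(1)$; for bad indices this holds because the $R_n$ are bounded above.

On the other hand, $g_k^0=O(1/N)$ by eq. (5). By Lemma 2(a) and summation by parts, the sum of $g_k$ over the whole range is therefore $O(\kappa)$. Hence the fourth rule ends $O_{\delta'}(\Sigma)$ intervals. ∎

## 6 Counting The Multiple Solutions

Compare two taps by the mean distance between their coefficients,
$$\frac1N\sum_{n<N}\big(|R_n-R_n'|+|S_n-S_n'|\big).$$
These coefficients are observables. In particular $R_n=\langle\operatorname{Tr}M\operatorname{Tr}M\rangle_c$ for $n\times n$ matrices, which is the correlator used in ref. [1] to tell solutions apart. Let $\mathcal N_\delta(N,\epsilon)$ be the largest number of taps of strength at most $\epsilon$ whose pairwise distances are all at least $\delta$.

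**Theorem 3.** *Let $\mu<-2$. There are $\delta_0,c_*>0$ such that, for each $\delta\in(0,\delta_0]$, all large $N$ and all $c_*/N\le\epsilon\le1$,*
$$\ln\mathcal N_\delta(N,\epsilon)\asymp\min\{(\epsilon N)^2,\ \epsilon^{2/3}N\}.$$
*The implied constants depend only on $\mu$ and $\delta$.*

*Proof of the lower bound.* Take $x_0=1/2$ and $Q=\lfloor c_7\Sigma\rfloor$, with $c_7$ small. Then $Q\ge1$ if $c_*$ is large. Fix a small nonzero smooth function $\chi$ supported in $(0,1)$. For $s\in\{0,1\}^Q$ put
$$\theta_s(x)=\sum_{i=0}^{Q-1}s_i\,\chi\big(Q(2x-1)-i\big).$$
Theorem 1 realizes each $\theta_s$ with $\|U\|\lesssim\sqrt{c_7}\,\epsilon$, hence with $\|U\|\le\epsilon$.

By Hoeffding's inequality, a Hamming ball of radius $Q/4$ contains at most $2^Qe^{-Q/8}$ words. A greedy choice thus gives at least $e^{Q/8}$ words that differ pairwise in at least $Q/4$ places. For small $\theta$ we have $|\mathbf z(x,\theta)-\mathbf z(x,0)|\gtrsim|\theta|$, and each bump spans about $N/4Q\ge1/4c_7$ indices. The corresponding taps are therefore separated by a fixed distance $\delta_0>0$.

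*Proof of the upper bound.* Let $n_I=O_{\delta'}(\Sigma)$ be the bound of Theorem 2. Independently of the tap, cut the range $x_0\le x_k\le1$ into $O(n_I/\delta')$ cells, each of at most $\max\{1,\delta'N/n_I\}$ consecutive indices. For each cell, record $\mathbf z_k$ at its first index, rounded to accuracy $\delta'$. The coefficients are bounded, so there are $\exp O_{\delta'}(\Sigma)$ possible records.

For any tap, the cells that meet more than one of its intervals contain at most $\delta'N$ indices in all. Two taps with the same record are thus at distance $O(x_0+\delta')$, with a constant depending only on $\mu$. Choose $x_0$ and $\delta'$ so that this is less than $\delta$. ∎

To describe the large $N$ limits, attach to each tap the step function $x\mapsto\mathbf z_{\lfloor xN/2\rfloor}$ on $(0,1)$. Given a sequence $\epsilon_N$, call a function *reachable* if it is the $L^1$ limit of these step functions for some taps with $\|U_N\|\le\epsilon_N$. Part (a) below is the analogue, for varying weights, of Simon's theorem on regular measures [9].

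**Theorem 4.** *Let $\mu<-2$ and $\epsilon_N\to0$.*

*(a) Every reachable function takes its value in $\mathcal O_x$ for almost every $x$.*

*(b) All measurable functions with $\mathbf z(x)\in\mathcal O_x$ are reachable if and only if $N\epsilon_N\to\infty$.*

*Proof.* Part (a) follows from Lemma 4 and eq. (11), since $x_0$ is arbitrary.

For (b), write a given function as $\mathbf z(x,\theta(x))$ with $\theta$ measurable. Approximate $\theta$ in measure by smooth functions of compact support in $(0,1)$. Theorem 1 with $Q=1$ realizes each approximation on $[x_0,1]$, for arbitrarily small $x_0$, at strength $O(1/N)$. All coefficients are bounded. If $N\epsilon_N\to\infty$, a diagonal choice therefore gives convergence in $L^1$.

Conversely, suppose $N\epsilon_N$ is bounded along a subsequence. By Theorem 3, every family of reachable functions with a fixed positive $L^1$ separation is then finite. But taking for $\theta$ a small multiple of each Rademacher function gives an infinite separated family of solutions. ∎

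Convolution with a narrow Gaussian does not increase $\|U\|$, and changes the first $N$ coefficients arbitrarily little. Theorems 3 and 4 therefore remain true if taps are required to be real analytic.

## 7 Conclusions

In the two-cut phase of the symmetric quartic model, every member of the family (2) is the large $N$ limit of true recurrence coefficients. Taps of any strength with $\epsilon N\to\infty$ suffice, and no weaker condition reaches the whole family.

For taps of the potential, the exponential growth suggested in ref. [1] holds at each fixed strength, with an entropy per eigenvalue of order $\epsilon^{2/3}$. It cannot be extended to vanishing strength. Between $\mathrm{const}/N$ and $N^{-3/4}$, the total entropy is instead of order $(\epsilon N)^2$.

I have not determined the constants in Theorem 3 or their dependence on the resolution. The critical point $\mu=-2\sqrt g$, the Gaussian Penner model and the external matrix sources of ref. [3] are not covered.
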